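# Beating Rejection Sampling by Propagating Local Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling draws an exact posterior sample from a probabilistic program in $1/Z$ expected runs, where $Z$ is the probability that the observations hold. Nori, Hur, Rajamani and Samuel proposed to do better by propagating observations back to the sample statements. They proved no rate, and their sampler can still need order $1/Z$ runs. We give a provably faster sampler built from the same one-variable truncations, each of which we count as one step.

Consider a loop-free program with $n$ independent real draws from arbitrary priors. Suppose that each observation reads at most $k$ draws and, when all but one are fixed, confines that one to an interval. Our algorithm returns an exact posterior sample in $\mathrm{poly}(n,\log(1/Z))\cdot Z^{-(1-1/(2k-1))}$ expected steps, without knowing $Z$. The posterior may be multimodal or disconnected, and a draw may occur in any number of observations.

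More generally, the exponent is $1-1/w$ when the allowed values of each draw are always determined by observations on at most $w$ draws. This exponent is optimal for algorithms that access the observations through section and pre-image queries. If the $k$-draw observations on each real draw involve at most $N$ intervals in total, we obtain the exponent $1-\Omega(1/(k\log 2N))$.

## 1 Introduction

A probabilistic program makes random draws, computes with them, and declares that certain observations hold. Inference asks for samples from the executions that satisfy the observations. The baseline is to rerun the program until it succeeds. This is exact and needs no tuning, but it takes $1/Z$ runs when the observations have probability $Z$.

Nori et al. [14] attack this cost with program analysis. Their sampler $\mathtt S^3$ pushes the observations backward and truncates each draw to the values that can still succeed. They prove convergence in the limit and report large speedups on benchmarks. This leaves a basic question open: *does propagating observations reduce the cost of rare evidence on every program in a broad class, and by how much?*

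Truncation alone does not. It can tell that a value is possible, but not that the value is likely to succeed. Section 4 gives a program whose observations read three draws each and on which $\mathtt S^3$ needs $\Omega(1/Z)$ iterations.

We show that the same operation, used differently, lowers the exponent of $1/Z$ for the classes of local observations in Theorem 1. Our algorithm, AMPLIFY, has three parts.

1. **Truncate in random order.** For a valid execution $x$, let $a_i(x)$ be the prior mass of the values that draw $i$ could take with the other draws fixed. Call $x$ *tight* if $\prod_i a_i(x)$ is not much larger than $Z$. Random-order truncation proposes tight executions more often than the prior does, by a power of $1/Z$.
2. **Walk away from tight executions.** Other executions may gain nothing from truncation. We prove that, for any product prior and any observations, the Gibbs sampler reaches a tight execution in polynomially many steps from almost every start. It does so even if it never mixes. Reversing this walk spreads the gain over all valid executions.
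3. **Remove the remaining bias.** A Bernoulli factory makes the output exact. A fallback to plain rejection keeps it exact when the algorithm's guess of $Z$ is wrong.

The result keeps the two virtues of rejection sampling: the output is exact, and the algorithm decides for itself when to stop. Its exponent does not depend on the priors, which may be discrete, continuous or mixed.

Section 2 defines the model. Section 3 presents the algorithm and its guarantees, and Section 4 gives lower bounds. The longer proofs are in the appendices.

**Related work.** Pre-image analysis was used for importance sampling by Chaganty et al. [5] and for MCMC in $\mathtt S^3$ and R2 [14, 15]. Sequential truncation is also classical for Gaussian probabilities [8]. Olmedo et al. [16] remove observations altogether, but their transformation uses exact success probabilities. Samplers based on the Lovász local lemma [9, 12] are very fast when observations rarely fail and interact little. Quantum algorithms achieve $Z^{-1/2}$ [13]. We know of no earlier classical sampler with an exponent bounded below 1 for $k$-local interval observations under arbitrary priors.

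Forcing variables in random order is the idea of Paturi, Pudlák and Zane [18]. Calabro et al. [3] used isoperimetry to show that it *finds* a solution of a $k$-CNF in $Z^{-(1-1/k)}$ attempts, where $Z$ is the fraction of solutions. That solution need not be close to uniform. Cardinal, Nummenpalo and Welzl [4] sampled 2-CNF solutions exactly with exponent $0.617$ and asked for any exponent below 1 for 3-CNFs. The Boolean case of Theorem 1 gives $1/2$ and $2/3$. We do not claim that these are best for coins, where the recent subexponential satisfiability algorithms [6, 17] may give more. Our concern is arbitrary priors, for which Section 4 identifies obstacles.

We use three standard tools: subadditivity of entropy [2], Cheeger's argument for killed chains [11], and Huber's Bernoulli factory [10]. Exact sampling from the excursions of a Markov chain goes back to [1, 7]. The new ingredients are the escape inequality (Theorem 3), its use to transfer the gain of truncation to every execution, and the fallback that removes the need to know $Z$.

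## 2 Probabilistic Programs

As in [14], we consider loop-free programs. A sample statement whose parameters depend on the state can be rewritten as a function of that state and a fresh uniform draw. After inlining assignments and branches, a program consists of:

- independent *draws* $x_1,\dots,x_n$, with priors $\mu_i$ on standard Borel spaces;
- finitely many *observations*, each a measurable predicate reading a known nonempty set of draws.

Let $\mu=\prod_i\mu_i$, and let $S$ be the set of executions that satisfy all observations. We assume $Z=\mu(S)>0$. The posterior is $\pi=\mu(\cdot\mid S)$.

For an observation $\varphi$ that reads draw $i$, its *section* at $(x,i)$ is $\{v:\varphi(x[i\leftarrow v])\}$. Let $S_i(x)$ be the intersection of these sections, and put
$$a_i(x)=\mu_i(S_i(x)),\qquad I_i(x)=\ln\frac1{a_i(x)},\qquad I(x)=\sum_{i=1}^n I_i(x).$$
These are finite for $\pi$-almost every $x$. A *Gibbs update* picks $i$ uniformly and redraws $x_i$ from $\mu_i(\cdot\mid S_i(x))$. It is reversible with respect to $\pi$.

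We use three structural parameters.

- A program is **$k$-local** if each observation reads at most $k$ draws.
- It has **certificate size $w$** if, for every $x\in S$ and every $i$, the set $S_i(x)$ is the intersection of the sections of some observations that together read at most $w$ draws. These observations may depend on $x$, and the algorithm need not know them.
- It has **$N$ pieces** if the draws are real and, at every $(x,i)$, the sections are unions of intervals, with at most $N$ intervals in total.

**Lemma 1** *A $k$-local program has certificate size at most*

1. *$2k-1$, if the draws are real and all sections are intervals;*
2. *$k$, if the draws are Boolean;*
3. *$\Delta(k-1)+1$, if each draw is read by at most $\Delta$ observations.*

**Proof:** A nonempty finite intersection of intervals is the intersection of two of them. A Boolean draw has at most one excluded value, and one observation excludes it. In the last case, take all observations that read the draw. ■

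The first case includes linear, multilinear and coordinatewise monotone inequalities. Thus it covers the skill-rating observations of [14] under any priors, and sign observations of a matrix factorization of fixed rank. A likelihood $W\in[0,1]$ that is unimodal in each argument also fits: add a private uniform draw $u$ and observe $u\le W$. Observations that branch on polynomial inequalities have finitely many pieces.

**Cost model.** A *step* handles one draw while the other relevant draws are fixed. It intersects the sections of given observations, tests membership in the result, computes its prior mass, and samples the truncated prior. These are the operations in lines 7 and 9 of Algorithm 3 of [14]. Real arithmetic and uniform random numbers have unit cost.

When we use the parameter $N$, we first write each draw as the quantile function of a uniform variable on $[0,1]$ and work with these variables. This preserves $Z$, $k$ and the bound $N$, because quantile functions are monotone. A step may then also list and process the endpoints of the sections.

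## 3 The AMPLIFY Algorithm

Algorithm 1 tries the guesses $Z\approx2^{-j}$ in turn. Each call to ROUND either fails or returns an exact sample, whether or not the guess is right.

**Algorithm 1** AMPLIFY

**Input:** A program, and a proposal with parameters $\rho,\Lambda$ (Section 3.1).
**Output:** A sample from $\pi$.
```
1: for j = 0, 1, 2, ... do
2:     repeat 100(j+1) times
3:         if ROUND(j) returns x then return x
```

We write $\tilde O$ to hide a fixed polynomial in $n$ and $1+\ln(1/Z)$.

**Theorem 1** *In each case below, and for arbitrary priors, AMPLIFY returns an exact sample from $\pi$ in $\tilde O(\Lambda Z^{-(1-\rho)})$ expected steps. It needs no information about $Z$.*

| Case | Program | $\rho$ | $\Lambda$ |
|---|---|---|---|
| (a) | certificate size $w$ | $1/w$ | $1$ |
| (b) | $k$-local, $N$ pieces | $1/(24k\ln 16N)$ | $1$ |
| (c) | $k$-local, $N$ pieces, any $\delta\in(0,1)$ | $(1-\delta)/k$ | $(8N/\delta)^n$ |

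*For $0<\varepsilon<1$, there is also an algorithm that, with probability at least $0.9$, estimates $Z$ within a factor $1\pm\varepsilon$ in $\tilde O(\varepsilon^{-2}\Lambda Z^{-(1-\rho)})$ steps.*

**Proof:** Theorem 2 supplies the proposals. By Theorem 5, every round outputs a multiple of $\pi$. The rounds are independent, so the first output has law $\pi$.

By the same theorem, the levels $j$ with $2^jZ\le1/8$ cost $\tilde O(\Lambda Z^{-(1-\rho)})$ in total. Suppose that $2^jZ>1/8$ and $j\ge1$. Each of the $100j$ rounds at level $j-1$ succeeds with probability at least $(1-e^{-1/16})/2>0.03$. Hence level $j$ is reached with probability at most $e^{-3j}$, which also holds for $j=0$. Its expected cost is $\mathrm{poly}(n,j)\Lambda4^j$. Since $e^3>4$, these levels contribute $\mathrm{poly}(n)\Lambda$.

The estimator of $Z$ is given in Appendix D. ■

### 3.1 Truncation in random order

Let $\sigma$ be a uniformly random order of the draws. An observation is *completed at $i$* if draw $i$ is the last of its draws in this order. When draw $i$ is reached, let $C_i$ be the intersection of the sections of the observations completed at $i$. It depends only on earlier draws.

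In cases (b) and (c), let $E_i$ be the set of endpoints of these sections, so that $|E_i|\le2N$. Define a sub-probability density on $[0,1]$ by
$$\psi_i(v)=\frac1{2N}\sum_{z\in E_i}\frac\delta2\,|v-z|^{\delta-1},$$
with $\delta=1/2$ in case (b). To sample it, pick one of $2N$ slots and add $\pm U^{1/\delta}$ to its endpoint, with $U$ uniform on $[0,1]$. An empty slot or a result outside $[0,1]$ is a failure.

The three proposals choose $x_i$ as follows.

- **(a)** Draw from $\mu_i(\cdot\mid C_i)$. Fail if $\mu_i(C_i)=0$.
- **(b)** Draw uniformly. If the value is outside $C_i$, draw once more from $(1+\psi_i)/2$. Fail if the final value is outside $C_i$.
- **(c)** Draw from $(1+\psi_i)/2$. Fail if the value is outside $C_i$.

The purpose of $\psi_i$ is to find a short allowed interval when only one of its ends is known.

A run that does not fail ends in $S$. Let $g_\sigma$ be its sub-probability density with respect to $\mu$. For any given $x\in S$ and $\sigma$, the value $g_\sigma(x)$ is a product of $n$ factors and can be computed in $O(n)$ steps.

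A proposal has *gain* $\rho\in(0,1]$ and *overhead* $\Lambda\ge1$ if, for $\pi$-almost every $x$, there is a function $Y$ of $\sigma$ such that
$$0\le Y\le I(x),\qquad \mathbf E_\sigma Y\ge\rho I(x),\qquad \Lambda g_\sigma(x)\ge e^{Y}.\tag{1}$$

**Theorem 2** *The proposals (a), (b) and (c) have the gains and overheads listed in Theorem 1.*

**Proof:** See Appendix A. ■

### 3.2 The walk

Condition (1) helps only where $I(x)$ is large. For example, take $n$ fair coins and observe $x_i\vee x_{i'}$ for all pairs. The all-ones execution has posterior probability $1/(n+1)$, but none of its draws is ever truncated. Accepting or rejecting proposals of type (a) therefore cannot give an exact sampler with acceptance probability above $Z$.

The next theorem says that such executions cannot trap the Gibbs sampler. It assumes nothing about the observations.

**Theorem 3** *Let $\mu$ be a product measure and let $\pi=\mu(\cdot\mid S)$, where $\mu(S)=Z>0$. Suppose that $A\subseteq S$ has positive measure and that*
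$$I(x)<\ln(1/Z)-2-\ln n\quad\text{for all }x\in A.$$
*Then a Gibbs update, applied to a sample from $\pi(\cdot\mid A)$, leaves $A$ with probability at least $1/n$.*

**Proof:** See Appendix B. ■

At level $j$, put $s=2^j$ and $T=21n^4(j+1)^2$. Let $c$ be the largest power of two, possibly below 1, with
$$c\le\frac{s^\rho}{21n\Lambda T},$$
and put $R=cT$. Then $s/c$ is an integer of size $\mathrm{poly}(n,j)\Lambda s^{1-\rho}$.

Call a pair $(x,\sigma)$ *good* if $g_\sigma(x)\ge R$. Run the Gibbs sampler from $X_0=x$, and attach an independent uniform order $\sigma_t$ to each state $X_t$. The *miss probability* $m(x)$ is the probability that none of the pairs $(X_t,\sigma_t)$, $0\le t<T$, is good.

**Algorithm 2** WALK($j$)

**Input:** A level $j$.
**Output:** A valid execution, or failure.
```
1: draw σ and propose x; fail if the proposal fails or (x,σ) is not good
2: fail with probability 1 − R/g_σ(x)
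3: draw τ uniformly from {0, ..., T−1}
4: repeat τ times
5:     apply a Gibbs update to x and draw a fresh σ
6:     if (x,σ) is good then fail
7: return x
```

Lines 1 and 2 produce good pairs at exactly $R$ times their prior rate. Lines 3–6 trace, in reverse, a walk that ends at its first good pair.

**Theorem 4** *For every $j$, the output of WALK($j$) has sub-probability law $c\,(1-m(x))\,\mu(dx)$ on $S$. If the proposal satisfies (1) and $sZ\le1$, then $m(x)\le1/4$ for $\pi$-almost every $x$.*

**Proof:** See Appendix C. ■

### 3.3 Exactness without knowing Z

We use the following result of Huber [10]. Given independent coins of unknown bias $p$ with $Cp\le1-\epsilon$, where $C>1$ and $\epsilon>0$ are known, one can produce a coin of bias $Cp$ with at most $9.5C/\epsilon$ flips in expectation.

For $p\le1/4$, a coin of bias $2p$ therefore costs at most 38 expected flips. Draw $J\ge0$ with $\Pr[J=i]=2^{-i-1}$, and accept if $J$ such coins all show heads. This uses at most 38 expected flips in total and accepts with probability
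$$\sum_{i\ge0}2^{-i-1}(2p)^i=\frac1{2(1-p)}.\tag{2}$$

If $sZ\le1$, applying (2) with $p=m(x)$ makes WALK exact. The algorithm cannot be certain that $sZ\le1$, so it tests this and keeps a fallback.

The procedure TEST($j$) sets $D=240(j+1)$. For each $0\le i\le j$, it makes $D2^i/c_i$ calls to WALK($i$), where $c_i$ is the value of $c$ at level $i$. It passes if no level has more than $D/4$ successes. Its result selects a *mode*:

- If it passes, the mode is *fast*. A trial is a call to WALK($j$), and a batch has $s/c$ trials.
- Otherwise the mode is *slow*. A trial is a plain run of the program, and a batch has $s$ trials.

**Algorithm 3** ROUND($j$)

**Input:** A level $j$.
**Output:** A sample from $\pi$, or failure.
```
1: choose a mode by TEST(j) and run one batch
2: fail if all trials fail; otherwise let x be the first success
3: apply the factory (2) to COIN(x); return x if it accepts, else fail

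COIN(x):
4: repeat
5:     choose a mode by a fresh TEST(j); let K be its batch size
6:     draw h uniformly from {0, ..., K−1}; run h fresh trials
7: until all h trials fail
8: if the mode is slow then return tails
9: simulate T pairs from x; return heads iff none is good
```

Lines 4–7 select each mode with exactly the weight it has in the density of the candidate $x$. The coin has small bias when the guess is valid because $m(x)$ is small. It has small bias when the guess is invalid because the fast mode is rare.

**Theorem 5** *Suppose that the proposal satisfies (1). For every $j$, the output of ROUND($j$) has law $\theta\pi$ for some $\theta\ge(1-e^{-sZ})/2$. Its expected cost is at most $\mathrm{poly}(n,j)\Lambda s^{1-\rho}$ if $sZ\le1/8$, and at most $\mathrm{poly}(n,j)\Lambda s^2$ in every case.*

**Proof:** See Appendix D. ■

## 4 Lower Bounds

We first show that exact pre-images in program order are not enough.

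**Proposition 1** *There are straight-line, 3-local Boolean programs with $Z\to0$ on which $\mathtt S^3$ needs $\Omega(1/Z)$ iterations to come within total variation distance $1/2$ of $\pi$.*

**Proof:** Draw fair coins $x_1,\dots,x_n$ and then $y\sim\mathrm{Bernoulli}(4^{-n})$. For each $i\ge2$, observe $(x_i=x_1)\vee y$. Then $Z=\Theta(2^{-n})$, and the two constant strings $x$ carry posterior mass $1-o(1)$.

Every string extends to a valid execution by taking $y=1$, so no $x_i$ is truncated. On discrete draws $\mathtt S^3$ proposes from the truncated prior. It therefore proposes a constant string with probability $2^{1-n}$ per iteration. ■

Next, consider any algorithm that knows the priors and accesses the observations through two kinds of query.

- A *section query* fixes all draws but one and returns the sections of all observations.
- A *pre-image query* fixes any set of draws and names one more. It returns all values of that draw that extend to a valid execution.

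**Theorem 6** *Fix $w\ge2$. There are families of programs with $w$ draws, two observations, interval sections and $Z\to0$ on which sampling within total variation distance $1/2$ requires $\Omega_w(Z^{-(1-1/w)})$ expected queries in the worst case.*

**Proof:** Let $V$ be the set of integer vectors $v$ with $1\le v_1,\dots,v_{w-1}\le q$ and $\sum_iv_i=0$. Put $M=2wq+1$ and $\epsilon=M^{-w}/(20w)$. Each draw is standard Gaussian with probability $\epsilon$, and is otherwise uniform on the integers in $[-wq,wq]$. For a hidden $v\in V$, the observations are
$$\Big(\sum_ix_i>0\ \text{ or }\ x=v\Big)\qquad\text{and}\qquad\sum_ix_i<1.$$
All sections are half-lines. The slab $0<\sum_ix_i<1$ contains no integer point, so it has mass at most $0.05M^{-w}$. The point $v$ has mass at least $0.95M^{-w}$. Hence $Z=\Theta_w(q^{-w})$ and $\pi(v)\ge0.95$.

A pre-image query with another draw still free returns $\mathbb R$. Every other query concerns an axis-parallel line. Unless that line contains $v$, the answer is the same as with the alternative $x=v$ deleted. A line contains at most one point of $V$. For uniform $v$, an algorithm therefore outputs $v$ within $Q$ queries with probability at most $(Q+1)/q^{w-1}$.

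A sampler must output $v$ with probability at least $0.45$. If it uses at most $Q$ expected queries, Markov's inequality gives $0.25\le(5Q+1)/q^{w-1}$. ■

Thus the exponent in Theorem 1(a) is optimal in this model. By case (c), for fixed $n\ge k\ge2$ and $N\ge2$, the infimum of the achievable exponents for $k$-local programs with $N$ pieces is exactly $1-1/k$.

There is also an obstacle for algorithms that read the program text.

**Proposition 2** *Let $k=3t$ with $t\ge2$, and let $0\le\theta<1-3/k$. Suppose that explicitly given $k$-local programs with finite priors and interval sections can be sampled in expected time $\mathrm{size}^{O(1)}Z^{-\theta}$. Then, for some $\gamma>0$ and all large fixed $r$, an $r$-clique in a 3-uniform hypergraph on $M$ vertices can be detected in randomized time $O(M^{(1-\gamma)r})$.*

**Proof:** Encode the vertices by distinct vectors in the set $V$ above, with $w=t$ and $q=\lceil M^{1/(t-1)}\rceil$. Draw $r$ blocks of $t$ integers uniformly from $[-tq,tq]$. Observe that each block has sum at most zero. For every three blocks, observe that their concatenation dominates, coordinatewise, the code of some ordered hyperedge.

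The sections are half-lines or empty, and the valid executions are exactly the codes of ordered $r$-cliques. If one exists, then $Z\ge(2tq+1)^{-tr}$. Running the sampler with a time limit finds one in time $M^{\theta rt/(t-1)+O(1)}$, where the $O(1)$ does not depend on $r$. Finally, $\theta t/(t-1)<1$. ■

We know of no such clique algorithm.

## 5 Conclusion

For local observations with small certificates or few pieces, one-variable truncation reduces the cost of exact sampling from $1/Z$ to a smaller power of $1/Z$, whatever the priors. In terms of certificate size, that power is optimal for section and pre-image queries.

Locality is a real restriction, since it excludes observations at the end of long chains of dependent draws. Our polynomial factors are large, and we have not implemented the algorithm. For $k$-local interval observations with polynomial dependence on $n$, the best saving in the exponent in the query model lies between $1/(2k-1)$ and $1/k$. Closing this gap remains open.

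## A Proof of Theorem 2

Fix $x\in S$ with all $a_i=a_i(x)$ positive. For every order, $S_i(x)\subseteq C_i$. In each case we construct $Y_i\in[0,I_i]$ with $\mathbf E Y_i\ge\rho I_i$, and take $Y=\sum_iY_i$. If $a_i=1$, we take $Y_i=0$.

**Case (a).** The $i$-th factor of $g_\sigma(x)$ is $1/\mu_i(C_i)\ge1$. With probability at least $1/w$, draw $i$ is last among the draws of its certificate. Then $C_i=S_i(x)$, and the factor is $e^{I_i}$. Let $Y_i$ equal $I_i$ on this event and zero otherwise. This gives (1).

For the other two cases, suppose that $a_i<1$. The component of $S_i(x)$ containing $x_i$ has length at most $a_i$. It therefore has an endpoint $z\in(0,1)$ with $|x_i-z|\le a_i$. The boundary of a finite intersection lies in the union of the boundaries, so $z$ is an endpoint of the section of some observation $\varphi$.

Let $F$ be the event that $\varphi$ is completed at $i$. Then $\Pr[F]\ge1/k$, and on $F$,
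$$\psi_i(x_i)\ge\frac{\delta}{4N}\,a_i^{\delta-1}.\tag{3}$$

**Case (b).** Put $\xi=1-\mu_i(C_i)$, so that $0\le\xi\le1-a_i$. The $i$-th factor is $1+\xi(1+\psi_i(x_i))/2\ge1$. On $F$, by (3) and concavity, its logarithm is at least
$$\xi\ln(1+\beta),\qquad\text{where }\beta=\frac12+\frac{a_i^{-1/2}}{16N}.$$

Every $v\notin S_i(x)$ is excluded by some observation that reads draw $i$. That observation and $\varphi$ together read at most $2k-1$ draws. Both are completed at $i$ with probability at least $1/(2k-1)$. Integrating over $v$ gives
$$\mathbf E[\xi\mathbf 1_F]\ge\frac{1-a_i}{2k-1}.\tag{4}$$

Let $\lambda=\ln16N$. We claim that $(1-a_i)\ln(1+\beta)\ge I_i/(12\lambda)$.

- If $I_i\ge4\lambda$, then $1-a_i\ge1/2$ and $\ln(1+\beta)\ge I_i/2-\lambda\ge I_i/4$.
- If $I_i<4\lambda$, then $1-a_i\ge I_i/(1+I_i)\ge I_i/(4.5\lambda)$ and $\ln(1+\beta)\ge\ln1.5>0.4$.

The claim follows in both cases. Now set
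$$Y_i=\frac{\xi\mathbf 1_F}{1-a_i}\cdot\frac{I_i}{12\lambda}.$$
Then $0\le Y_i\le I_i$, and the factor is at least $e^{Y_i}$. By (4), $\mathbf EY_i\ge I_i/(24k\lambda)$.

**Case (c).** The $i$-th factor is $(1+\psi_i(x_i))/2$. Let $Y_i=(1-\delta)I_i\mathbf 1_F$. The factor is at least $1/2$ always, and by (3) it is at least $\frac{\delta}{8N}e^{Y_i}$ on $F$. Multiplying over $i$ gives (1) with $\Lambda=(8N/\delta)^n$. ■

## B Proof of Theorem 3

Let $p=\pi(A)$ and $\nu=\pi(\cdot\mid A)$. Define
$$b_i(x)=\mu_i\{v:x[i\leftarrow v]\in A\},\qquad r_i(x)=b_i(x)/a_i(x).$$
Thus $r_i(x)$ is the probability that an update of draw $i$ stays in $A$. We must show that $\sum_i\mathbf E_\nu(1-r_i)\ge1$.

Subadditivity of entropy [2] states that $\mathrm{Ent}_\mu f\le\sum_i\mathbf E_\mu\mathrm{Ent}_{\mu_i}f$ for a product measure, where $\mathrm{Ent}f=\mathbf E[f\ln f]-\mathbf Ef\ln\mathbf Ef$. Take $f=\mathbf 1_A$ and divide by $\mu(A)=pZ$:
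$$\ln\frac1{pZ}\le\sum_i\mathbf E_\nu\ln\frac1{b_i}=\mathbf E_\nu I+\sum_i\mathbf E_\nu\ln\frac1{r_i}.$$
The hypothesis on $A$ now gives
$$\sum_i\mathbf E_\nu\ln\frac1{r_i}\ge2+\ln\frac np.\tag{5}$$

Very small values of $r_i$ cannot account for this sum. On a line in direction $i$ with $b_i>0$, the integral of $\mathbf 1_A\,a_i/b_i$ is the mass of $S$ on that line. Integrating over the lines gives
$$\mathbf E_\nu\frac1{r_i}\le\frac{Z}{pZ}=\frac1p.\tag{6}$$

For $r,\epsilon\in(0,1]$, we have $r\ln(1/r)\le1-r$ and $\ln(1/r)\le\ln(1/\epsilon)+\epsilon/r$. Hence
$$\ln\frac1r=r\ln\frac1r+(1-r)\ln\frac1r\le(1-r)\Big(1+\ln\frac1\epsilon\Big)+\frac\epsilon r.$$
Apply this with $\epsilon=p/n$, and use (5) and (6):
$$2+\ln\frac np\le\Big(1+\ln\frac np\Big)\sum_i\mathbf E_\nu(1-r_i)+1.$$
Thus $\sum_i\mathbf E_\nu(1-r_i)\ge1$. ■

## C Proof of Theorem 4

**The output law.** Consider the stationary sequence of pairs $(X_t,\sigma_t)$ with $X_0\sim\pi$. After line 2, the law of $(x,\sigma)$ is $RZ$ times the law of $(X_0,\sigma_0)$, restricted to good pairs. Given $\tau$, the output law is therefore
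$$RZ\cdot\Pr[\text{pair }0\text{ is good, pairs }1,\dots,\tau\text{ are not, }X_\tau\in dx].$$
By reversibility, this equals
$$R\,\mu(dx)\,\Pr[\text{the first good pair has index }\tau\mid X_0=x]$$
on $S$. Averaging over $\tau$ gives $c(1-m(x))\mu(dx)$.

**The miss probability.** Assume $sZ\le1$. Put $\ell=\ln s-2-\ln n$ and $B=\{x\in S:I(x)\ge\ell\}$. Theorem 3 applies to every subset of $S\setminus B$ of positive measure. By stationarity, the chain almost surely avoids any given $\pi$-null set from $\pi$-almost every start, so we ignore such sets.

*Step 1: a stationary chain soon meets $B$.* Let $G$ be the Gibbs operator on $L^2(\pi)$, and let $(X,X')$ be a stationary transition. Let $f\ge0$ vanish on $B$. Applying Theorem 3 to the level sets of $f^2$, and then Cauchy–Schwarz, gives
$$\frac{\|f\|^2}{n}\le\frac12\,\mathbf E\big|f(X)^2-f(X')^2\big|\le\|f\|\sqrt{2\big(\|f\|^2-\langle f,Gf\rangle\big)}.$$
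So $\langle f,Gf\rangle\le(1-1/(2n^2))\|f\|^2$. The operator $G$ killed on $B$ is self-adjoint and preserves positivity, so its norm is at most $1-1/(2n^2)$. Hence
$$\Pr_\pi[X_0,\dots,X_t\notin B]\le e^{-t/(2n^2)}.\tag{7}$$

*Step 2: so does a chain started at a point.* Let $u=2n^2$. The first $u$ updates miss some coordinate with probability at most $ne^{-2n}<1/4$.

Outside $B$ we have $a_i\ge e^{-I}>1/s$. An update from such a state is thus dominated, as a measure, by $s$ times an update from the prior. Prior updates that cover every coordinate produce $\mu$. Restricted to the event that all coordinates are covered and $B$ is avoided, the law of $X_u$ is therefore at most $s^u\mu|_S\le s^u\pi$.

Take $t=4n^4(j+1)$. By (7), this event occurs and is followed by $t$ more updates outside $B$ with probability at most
$$s^ue^{-2n^2(j+1)}\le e^{-2}<1/4.$$
Since $u+t+1\le7n^4(j+1)$, a block of $7n^4(j+1)$ states meets $B$ with probability at least $1/2$, whatever its start.

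*Step 3: a state in $B$ is often good.* The choice of $R$ gives
$$\ln(\Lambda R)\le\rho\ln s-3-\ln n\le\rho\ell-1.$$
If $\ell\le0$, every pair is good, by (1). Otherwise, fix $x\in B$ and let $Y'=Y\ell/I(x)$. Then $0\le Y'\le\min(Y,\ell)$ and $\mathbf EY'\ge\rho\ell$. For $p=\Pr[Y'\ge\rho\ell-1]$, we obtain
$$\rho\ell\le(1-p)(\rho\ell-1)+p\ell,$$
so $p\ge1/(\ell+1)\ge1/(j+1)$. On this event $(x,\sigma)$ is good.

The orders are independent of the states. Each block therefore contains a good pair with probability at least $1/(2(j+1))$, given the earlier blocks. There are $3(j+1)$ blocks, so $m(x)\le e^{-3/2}<1/4$. ■

## D Proof of Theorem 5

**Lemma 2** *If $sZ>1$, then TEST($j$) passes with probability at most $1/(100s)$. If $sZ\le1/8$, then it fails with probability at most $1/(100s)$. It costs $\mathrm{poly}(n,j)\Lambda s^{1-\rho}$ steps.*

**Proof:** Suppose that $sZ>1$. Some $i<j$ satisfies $1/2<2^iZ\le1$. By Theorem 4, the number of successes at level $i$ is binomial with mean at least $3D/8$. By the Chernoff bound, it is at most $D/4$ with probability at most $e^{-D/48}$.

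Suppose that $sZ\le1/8$. Every level has mean at most $D/8$, so the test fails with probability at most $(j+1)e^{-D/24}$. Both bounds are below $2^{-j}/100$.

The cost follows from the bound on $2^i/c_i$, since a call to WALK takes $O(nT)$ steps. ■

**The candidate.** For a mode $t$, let $P_t$ be its probability, $K_t$ its batch size, and $p_t$ the success probability of one trial. Put $m_{\rm fast}=m$ and $m_{\rm slow}=0$. In either mode, a trial has output law
$$\frac{s}{K_t}\,(1-m_t(x))\,\mu(dx)\quad\text{on }S.$$
Define
$$\phi_t=\frac1{K_t}\sum_{h=0}^{K_t-1}(1-p_t)^h,\qquad \Phi=\sum_tP_t\phi_t,\qquad \bar m(x)=\frac{P_{\rm fast}\,\phi_{\rm fast}}{\Phi}\,m(x).$$
Summing over the mode and the position of the first success, the candidate in line 2 has law
$$s\sum_tP_t\phi_t(1-m_t(x))\,\mu(dx)=s\Phi\,(1-\bar m(x))\,\mu(dx).\tag{8}$$

**The coin.** One pass through lines 5–7 ends the loop in mode $t$ with probability $P_t\phi_t$. The loop thus makes $1/\Phi$ passes in expectation, and COIN($x$) has bias $\bar m(x)$.

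If $sZ\le1$, then $\bar m\le m\le1/4$ almost everywhere, by Theorem 4. If $sZ>1$, then $P_{\rm fast}\le1/(100s)$, by Lemma 2. The term $h=0$ gives $\phi_{\rm slow}\ge1/s$, so $\Phi\ge0.99/s$ and $\bar m\le1/99$.

The factory (2) therefore applies in both cases. By (8), the output law is $\theta\pi$ with $\theta=s\Phi Z/2$.

**The success probability.** Let $b=\min(1,sZ/K_t)$, so that $p_t\le b$. Then
$$sZ\phi_t\ge b\sum_{h=0}^{K_t-1}(1-b)^h=1-(1-b)^{K_t}\ge1-e^{-sZ}.$$
Averaging over the modes gives $\theta\ge(1-e^{-sZ})/2$.

**The cost.** Let $W$ be the expected cost of one test and one full batch. By Lemma 2,
$$W\le\mathrm{poly}(n,j)\,\big(\Lambda s^{1-\rho}+P_{\rm slow}\,s\big).$$
By Wald's identity, a coin costs at most $W/\Phi+O(nT)$ in expectation, and the factory costs a constant multiple of this. By (8), the factory is invoked with probability at most $\min(1,s\Phi Z)$. The expected cost of a round is therefore
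$$O\big((1+sZ)W+nT\big).$$
If $sZ\le1/8$, then $P_{\rm slow}\,s\le1/100$, which gives the first bound. The second follows from $P_{\rm slow}\le1$ and $Z\le1$. ■

**Estimating $Z$.** Run TEST(1), TEST(2), and so on, until some TEST($j+1$) fails. By Lemma 2 and a union bound, with probability at least $0.99$ we have $1/16<2^jZ\le1$.

On this event, call WALK($j$) and apply (2) with $p=m(x)$. By Theorem 4, this succeeds with probability exactly $cZ/2$, which is at least $c/(32s)$. Since $c$ is known, Chebyshev's inequality shows that $O(s/(c\varepsilon^2))$ repetitions estimate $Z$ within a factor $1\pm\varepsilon$ with probability $0.99$. By Markov's inequality, the total cost is $\tilde O(\varepsilon^{-2}\Lambda Z^{-(1-\rho)})$ with probability $0.99$. This completes the proof of Theorem 1. ■
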